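# Gallager B Decoding Achieves the Capacity of the Binary Symmetric Channel on Suitable LDPC Codes of Any Fixed Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the design of an LDPC code can compensate for a decoder with one-bit messages. The decoder is fixed. It is the Gallager B algorithm in which a variable node overrules its received value when more than a fraction $\beta$ of its other checks disagree with it, where $1/2<\beta<5/9$. For every binary symmetric channel, every $\varepsilon>0$ and every $g$, we show that there are irregular Tanner graphs of bounded degree and girth at least $g$, with design rate within $\varepsilon$ of capacity, on which this decoder has exponentially small frame error rate after logarithmically many iterations. All constraints are single parity checks, all of them are counted in the rate, and no bit is punctured. The graphs depend on the channel, and their degrees are very large. We also show that, on irregular graphs and with unlimited iterations, deciding whether the decoder corrects a fixed number of errors is PSPACE-complete. Hence no finite list of forbidden subgraphs describes this property.

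## I. Introduction

Message passing with one-bit messages is the oldest method of decoding low-density parity-check (LDPC) codes on the binary symmetric channel (BSC). It was introduced by Gallager [1]. Richardson and Urbanke [2] computed its thresholds by density evolution, and Luby *et al.* [3] improved them with irregular graphs. A large gap to capacity remains. For example, the rate-1/2 ensemble optimized for the Gallager B algorithm by Lechner *et al.* [4] is almost 2 dB from the hard-decision limit.

Sassatelli *et al.* [5] distinguish two remedies: a stronger decoder and a better designed Tanner graph. They restrict attention to decoders that do not depend on the channel. They show that a second message bit improves thresholds, and that it weakens the conditions under which a graph without 4-cycles is guaranteed to correct three errors. Larger alphabets were explored in [6]. This raises the question of how much the second remedy can achieve alone.

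Earlier capacity results ask more of the decoder. Spatially coupled ensembles [7] and certain uncoupled ensembles (see [8]) achieve capacity under belief propagation, with real-valued messages. Barg and Zémor [9] achieve it by exchanging hard decisions, but their constraint nodes perform maximum-likelihood decoding of long component codes. Jian *et al.* [10] use BCH components and approach capacity as the rate tends to one. Weighted voting over many redundant checks can decode any linear code [11], [12], but the resulting graphs have many 4-cycles and, in general, far more checks than variables.

We make two contributions, both for irregular graphs.

(a) We prove that a single time-invariant Gallager B rule achieves the capacity of every BSC, on graphs designed for that channel (Theorem 1). The rate is the design rate, so every check is paid for, and the girth can be any prescribed constant. To our knowledge, this was not known even without the girth requirement.

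(b) On the erasure channel, $t$ erasures are always corrected exactly when there is no stopping set of size at most $t$ [13]. The lack of an analogue for the BSC is pointed out in [5]. We prove that for Gallager B with unlimited iterations there is no such finite description (Theorem 2). Earlier hardness results, such as [14], concern finding small trapping sets.

Both proofs make the decoder simulate a Boolean circuit. Simulations of this kind are known for majority networks [15], [16]. The difficulty in (a) is the rate. Almost all of the permitted checks are needed to hold the syndrome, so we cannot afford even one additional check per code bit. One small circuit must therefore serve many bits in turn, reading and correcting them through shared nodes, although its own nodes are received through the noisy channel. The last step of the proof combines concatenation [17] with the expander arguments of [18], [19].

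Section II defines the decoders and the gates. Section III proves the capacity theorem, and Section IV treats guaranteed error correction. Three auxiliary lemmas are proved in the Appendix.

## II. The Class of One-Bit Decoders

### A. Update and decision rules

A Tanner graph with $n$ variable nodes and $m$ check nodes has *design rate* $1-m/n$, which is a lower bound on the rate of its code. Let $\mathcal N(u)$ be the set of neighbors of a node $u$, and let $d_u$ be its degree. We identify the bits 0 and 1 with the signs $+1$ and $-1$. The received sign of a variable $v$ is $R_v$.

Fix $\beta\in[1/2,5/9)$ and put $\kappa=2\beta-1<1/9$. As in [5], $\omega_j(v,c)$ and $\varpi_j(c,v)$ denote the messages of iteration $j$. They are given by
$$\omega_1(v,c)=R_v,\qquad \varpi_j(c,v)=\prod_{u\in\mathcal N(c)\setminus v}\omega_j(u,c),$$
$$\omega_{j+1}(v,c)=\begin{cases}-R_v,&\text{if } R_v\sum_{c'\in\mathcal N(v)\setminus c}\varpi_j(c',v)<-\kappa(d_v-1),\\ R_v,&\text{otherwise.}\end{cases}$$

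*Decision:* The estimate of $v$ in iteration $j$ follows the last rule, with all $d_v$ incoming messages and with $d_v$ in place of $d_v-1$.

This is the Gallager B algorithm with threshold $\lfloor\beta(d_v-1)\rfloor+1$. A node of degree two forwards its inputs, and a check of degree one always sends $+1$. Since the decoder is symmetric, we assume that the all-zero codeword is sent.

**Definition 1.** A variable $v$ is *firm* in iteration $j$ if it sends the same message on all its edges. This message is its *value* $x_j(v)$.

Every variable is firm in iteration 1. Let $V_j(v)$ be the sum of all messages entering $v$ in iteration $j$. Then $v$ is firm in iteration $j+1$ in each of the following two cases:
$$x_{j+1}(v)=\begin{cases}\operatorname{sign}V_j(v),&\text{if } |V_j(v)|>\kappa(d_v-1)+1,\\ R_v,&\text{if } |V_j(v)|<\kappa(d_v-1)-1.\end{cases}\tag{1}$$

### B. Wires and gates

Fix the desired girth $g\ge6$. A *wire* from a variable $v$ to a check $c$ is a path $v,c_1,w_1,\dots,c_g,w_g,c$ whose inner nodes have degree two. It delays messages by $g$ iterations in both directions. In iteration $j\le g$ it delivers $R_{w_j}$ to $v$ and $R_{w_{g+1-j}}$ to $c$. A cycle that uses a wire is longer than $g$.

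**Definition 2.** Let $d$ be odd. A *gate* is a variable $z$ with three *own checks*, each joined to $z$ by a *bundle* of $d$ wires. A *reader* is a gate whose first bundle has $d+1$ wires instead. The *status* of an own check is the product of the messages entering it from outside its bundle.

**Lemma 1.** Consider one bundle of a gate $z$, and let $s_j$ be the status of its check in iteration $j$.

(i) In iteration $j\le2g$, the sum that the bundle delivers to $z$ is, up to sign, the sum of the received signs at one position of its wires. The sign is $+1$ for $j\le g$. For $j>g$ it is the product of all messages entering the check in iteration $j-g$.

(ii) Let $z$ be firm in iteration $j$. In iteration $j+2g$, every wire of the bundle delivers $s_{j+g}$ if there are $d$ wires, and $s_{j+g}\,x_j(z)$ if there are $d+1$. In the latter case, the bundle does not affect what the check sends to its other neighbors in iteration $j+g$.

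*Proof:* The output of a check on an edge is the product of all its inputs, multiplied by the input on that edge. Together with the behavior of a wire, this gives (i). In (ii), all wires of the bundle bring $x_j(z)$ to the check in iteration $j+g$, and these factors cancel in pairs. ∎

Put $\Lambda=2g+1$. Suppose that all gates are firm and that each follows the majority of its three bundles. We verify this in each application.

If all own checks of $z$ have wires from gates $f$ and $f'$, then in bit notation $x_{j+\Lambda}(z)=x_j(f)\oplus x_j(f')$. Omitting $f'$ gives a copy gate. If the first check has a wire from $f$, the second has one from $f'$, and the third has none, then $x_{j+\Lambda}(z)=x_j(f)\wedge x_j(f')$.

A *circuit* is a network of XOR, AND and copy gates with bounded fan-out. Feedback is allowed. Any map $F$ with $F(0)=0$ and Boolean circuit complexity $s$ is computed by a layered circuit with $s^{O(1)}$ gates. To obtain it, compute the OR of all inputs from XOR and AND gates, replace each negation by an XOR with this OR, and insert copy gates.

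**Lemma 2.** Suppose that all variables have degree at least two, and that deleting a set $X$ of variables leaves a forest whose components have at most $L$ nodes. If the nodes of $X$ send only $+1$ from iteration $j$ on, then all estimates are correct from iteration $j+L+1$ on.

*Proof:* A node sends $+1$ on an edge once its other inputs are all $+1$. Apply induction on the size of the subtree behind a directed edge. ∎

## III. Decoding at Rates up to Capacity

Let $h$ be the binary entropy function.

**Theorem 1 (Capacity theorem).** Fix $1/2<\beta<5/9$. For every $0<\alpha<1/2$, $\varepsilon>0$ and $g$, there are constants $\Delta,J,E>0$ and Tanner graphs of arbitrarily large length $n$ with the following properties.

(a) The design rate is at least $1-h(\alpha)-\varepsilon$, the girth is at least $g$, and all degrees are at most $\Delta$.

(b) On the BSC with crossover probability $\alpha$, with probability at least $1-e^{-En}$, the estimate equals the transmitted codeword in every iteration $j\ge J+\log_2n$.

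(c) The same conclusion holds for every pattern of at most $En$ errors.

We first build a finite graph, called a cell, that corrects its own errors with high probability. We then link many cells by an expander. We assume $h(\alpha)+\varepsilon<1$ and put $\theta=1-2\alpha=\mathbb E R_v$. Implied constants may depend on $\alpha,\beta,\varepsilon$ and $g$.

### A. Auxiliary results

An *$s$-fold lift* of a graph replaces each vertex by $s$ copies and each edge by a perfect matching between the copies of its ends.

**Lemma 3.** Every bipartite multigraph of maximum degree $D\ge2$ has an $s$-fold lift of girth at least $g$ with $s\le D^{O(1)}$.

In a bipartite graph, call a left vertex $u$ *exposed* to a set $U$ of left vertices if at least 24 of its neighbors are adjacent to $U\setminus\{u\}$.

**Lemma 4.** Given positive integers $\nu$, $\rho$ and $D\ge4$, there is $\mu\ge(\nu\rho D)^{-O(1)}$ such that, for arbitrarily large $N$, some bipartite graph with $N$ left vertices and $DN/\rho$ right vertices has these properties:

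- Its edges are labelled by $1,\dots,\nu$. Each left vertex has $D$ edges of each label, and each right vertex has $\rho$.
- Its girth is at least $g$.
- If $|U|\le\mu N$, then at most $|U|/2$ left vertices are exposed to $U$.

We use this graph to *link* $N$ copies of a Tanner graph that has $\nu$ marked variables. Left vertices become copies, and right vertices become new checks. An edge labelled $i$ attaches its check to the $i$th marked variable of its copy.

Substituting graphs of girth at least $g$ for vertices of a graph of girth at least $g$ preserves this bound. Indeed, a cycle that leaves a copy gives a closed trail in the original graph.

**Lemma 5.** For infinitely many $k$ there is a parity-check matrix $H$ with $k$ columns, at most $(h(\alpha)+\varepsilon/4)k$ rows, full row rank and girth at least $g$, with the following property. A Boolean circuit of size $k^{O(1)}$ recovers the channel error pattern from its syndrome, except with probability $e^{-\Omega(k)}$.

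### B. Construction of a cell

Take $k$ large and $H$ as in Lemma 5. Let $d\in\{k^2,k^2+1\}$ be odd. Since $\kappa>0$, we can choose $a\in\{4,5,6\}$ with
$$\kappa(a+3)\notin\{\theta,3\theta\}.\tag{2}$$
Note that $\kappa(a+3)<1$. Choose a constant $K\ge4(g+1)/\varepsilon$ so large that $b=\lfloor\beta(K+1)\rfloor+1$ satisfies $(K+3)/2<b\le K$. Put $Q=Kk^5$.

**Modules.** Start from a bipartite graph with $Q$ left vertices. For each row of $H$, add $Q/K$ right vertices whose neighborhoods partition the left side into sets of size $K$. For each column of $H$, add $d$ right vertices adjacent to the whole left side. Lift this graph by Lemma 3, and make the following substitutions.

- Each left vertex becomes a *block*, that is, a copy of the Tanner graph of $H$. Its nodes are called *main* variables and *main* checks.
- Each right vertex belonging to a row becomes a variable, called a *sensor*. It is attached to that row in each of its $K$ blocks.
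- Each right vertex belonging to a column becomes a *control check*. It is attached to that column in each of its $Q$ blocks.

Give each sensor a check of degree one, and a wire to one common check, the *bus*. The result is a *module*. It has girth at least $g$ and $\ell$ main variables, where $k^6\le\ell\le k^{O(1)}$. Each main variable has $d$ control checks and at most $k$ main checks. A cell contains $M$ modules, where $M$ is a power of two chosen below.

**Writers and readers.** Each control check receives a wire from a gate, its *writer*. Each control check and each bus is also the first own check of a reader $z$. The second own check of $z$ has a wire from an *enabling gate* $e$, and the third has no input. By Lemma 1, in bit notation,
$$x_{j+\Lambda}(z)=x_j(e)\wedge\big(x_j(z)\oplus s_{j+g}\big).$$
Form the XOR of $z$ with a copy of $z$ delayed by $\Lambda$ iterations. When $e$ and the status are held constant, this signal settles to the status if $e=1$, and to 0 if $e=0$. A tree of XOR gates adds these signals over the whole cell. Its root is the *data gate*. Thus a status is read by enabling just one reader.

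**The machine.** The cell contains a finite state machine whose state is held in gates. Its next state $F$ is a function of its current state, the data gate and $k$ *reset gates*. We require $F(0)=0$ and compute $F$ by a layered circuit whose last layer is the state. Let $\Pi$ be $\Lambda$ times the depth of this circuit. The state in iteration $j+\Pi$ is then $F$ applied to the values in iteration $j$.

If any reset gate is 1, then $F$ returns a fixed starting state. Each own check of a reset gate has as its only input a path with $g+\Pi$ variables. This path ends in a check of degree one, and its other nodes have degree two.

The state includes the address of a module, its bitwise complement, and one *command bit* for each writer and enabling gate of one module. Each command bit is carried to the $M$ modules by a complete binary tree of copy gates. There it is ANDed with the select signal of the module, which is the AND of $\log_2M$ of the stored address bits and their complements. These last AND gates are the writers and enabling gates. All commands therefore arrive with the same delay.

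**The program.** In the starting state all commands are 0. At the start, and after each change of a command or of the address, the machine waits until the effects have reached the modules and the data gate. It changes the address only while all commands are 0. It treats the modules in order, as follows.

1. With all writers at 0, read the status of every control check.
2. Set all writers simultaneously to the values read, so that all control checks are satisfied. From now on, to *flip* a main variable means to invert the writers of its $d$ control checks simultaneously.
3. For each sensor and each subset of its $K$ main checks, flip main variables so as to change the parities of exactly those main checks, read the bus, and undo the flips. This is possible because $H$ has full row rank. Deduce the syndromes of the blocks, as explained in the proof of Lemma 6.
4. Decode each block by Lemma 5, and flip the variables found to be in error.

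After the first module, the machine keeps the error bit found for its first variable in a state bit, the *mask*. A chain of copy gates with total delay $\Pi$ is attached to the mask. After the last module, the machine clears the address and its complement, waits, and enters state 0. All steps are padded so that their durations do not depend on the data.

**Size.** As long as $\log_2M\le\ell$, the machine, with its reset paths and chain, has at most $\ell^A$ nodes for some constant $A$. This includes a table of the wiring of one module. Let $M$ be the least power of two above $\ell^A$. The size of the cell and the duration of the program are then $k^{O(1)}$.

The cell has $M\ell$ main variables and at most $(h(\alpha)+\varepsilon/4)M\ell$ main checks. There are at most $M\ell/K$ sensors, each bringing $g+1$ checks. Each module accounts for $O(d\ell/Q+\log M)$ gates, and hence for
$$O(d^2\ell/Q+d\log M)=o(\ell)$$
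further checks. The machine adds at most $M$. The total number of checks in the cell is therefore at most
$$\big(h(\alpha)+\varepsilon/2+o(1)\big)M\ell.\tag{3}$$
Every cycle not contained in a module uses a wire, so the cell has girth at least $g$.

### C. Decoding within a cell

Call the main variables and the gates *core* variables. In the final graph each of them has $ad$ further checks, the *outer* checks. A cell is *quiet* in an iteration if, at each core variable, the messages from the outer checks sum to at most $d^{4/5}$ in absolute value.

**Lemma 6.** There are an integer $T\le k^{O(1)}$, core variables $v_1,\dots,v_T$, and a set of *typical* received words of the cell, of probability $1-e^{-\Omega(k)}$, with the following property. Each typical word determines signs $y_j(v)$, for core variables $v$ and $j\le T+1$, such that:

(i) if the cell is quiet in iterations $1,\dots,j-1$, then every core variable $v$ is firm in iteration $j$ with value $y_j(v)$;

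(ii) $y_{T+1}(v)=+1$ for every core variable $v$;

(iii) for $j\le T$, $y_j(v_j)$ is the received sign of a main variable whose identity depends only on $j$.

*Proof:* We follow the decoder while the cell is quiet, and impose four conditions on the received word. Each is an intersection of $k^{O(1)}$ events that fail with probability $e^{-\Omega(k)}$. The values we find never depend on the $o(d)$ terms, so they are determined by the word.

*Gates.* The first condition is that, in each bundle and at each position, the received signs sum to within $d^{3/4}$ of $\theta d$. Hoeffding's inequality gives the required probability.

A gate $z$ has $\kappa(d_z-1)=\kappa(a+3)d+O(1)$. Its outer checks and its $O(1)$ output wires contribute $o(d)$ to $V_j(z)$. For $j\le2g$, Lemma 1(i) shows that $|V_j(z)|$ is $\theta d+o(d)$ or $3\theta d+o(d)$. By (1) and (2), $z$ is firm through iteration $\Lambda$. Unless $z$ is a reader, these initial values depend only on the received signs of gates, wires and reset paths. We call these the *auxiliary signs*.

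For $j>2g$, induction and Lemma 1(ii) show that $|V_j(z)|$ is $d+o(d)$ or $3d+o(d)$. Since $\kappa(a+3)<1$, every gate stays firm and follows the majority of its bundles. This holds whatever the main variables do.

*Starting the machine.* A reset path delivers a fresh received sign in each of the first $g+\Pi$ iterations, and $+1$ afterwards. Hence, in each iteration of $(\Lambda,\Lambda+\Pi]$, a reset gate is the majority of three independent received bits. Later it is 0. The second condition is that, in each iteration of this interval, at least one of the $k$ reset gates is 1.

The machine is then in its starting state throughout $(\Lambda+\Pi,\Lambda+2\Pi]$. It consults the data gate only after that gate has settled. By induction, its state is constant on each later interval of length $\Pi$, and it executes the program.

The states up to iteration $\Lambda+\Pi$ may be meaningless, but they depend only on initial values of gates other than readers. Let $\sigma_j(c)$ be the product of the messages that wires bring to a control check $c$ in iteration $j$. By Lemma 1(ii), the reader does not contribute for $j>g$. Consequently, until step 2 is applied to the module of $c$, the sign $\sigma_j(c)$ is a function of the auxiliary signs alone.

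*Main variables.* A main variable $v$ has $\kappa(d_v-1)=\kappa(a+1)d+o(d)$, and $0<\kappa(a+1)<1$. Its main and outer checks contribute $o(d)$. Before step 2, as long as all main variables of the module send their received signs, its control checks contribute
$$\sum_{c\ni v}\sigma_j(c)\prod_{u\in c\setminus v}R_u,$$
where $u$ ranges over main variables. Given the auxiliary signs, the terms are independent because there are no 4-cycles, and their means are $\pm\theta^{Q-1}$. The third condition is that all these sums are at most $d^{3/4}$ in absolute value. By (1), every main variable then keeps its received value until step 2.

When all control checks of a module are satisfied, they contribute $d\,x_j(v)$, so every main variable keeps its value. When the $d$ writers of $v$ are inverted, $v$ receives $-d\,x_j(v)$ and changes its value. Any other main variable shares at most one control check with $v$ and does not change. In the next iteration all control checks are satisfied again. Thus flips work as intended.

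*Reading the syndromes.* Consider a sensor $u$. Let $p\in\{\pm1\}^K$ list the products of the main variables in its main checks. Its message toward the bus is $-R_u$ exactly when at least $b$ of the $K+1$ signs $(p,+1)$ equal $-R_u$.

- If $R_u=+1$, this means that $p$ is within Hamming distance $K-b$ of $(-1,\dots,-1)$.
- If $R_u=-1$, it means that $p$ is within distance $K-b+1$ of $(+1,\dots,+1)$.

The subsets in step 3 for which this happens therefore form a Hamming ball. By the choice of $K$, the ball is nonempty and contains fewer than half of all subsets. The other sensors send the same messages toward the bus in all these readings. So the ball is the set on which the bus takes its less frequent value. Its radius determines $R_u$, and its center then determines the original vector $p$. In this way the machine obtains the syndrome of every block.

*Termination.* The fourth condition is that the decoder of Lemma 5 succeeds on every block. After step 4, all main variables of the module are then 0. Its control checks are satisfied, so its writers are 0 too, and the module stays correct when the machine moves on.

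Let $T-\Pi$ be the last iteration before the machine enters state 0. All gates, including those of the chain, are 0 in iteration $T+1$, which gives (ii). For (iii), let $v_j$ be a main variable of the last module until the machine turns to that module. After that, let it be the mask through iteration $T-\Pi$, and then the last gate of the chain. ∎

### D. Proof of Theorem 1

Link $N$ cells by Lemma 4, marking the core variables and taking $D=ad$ and $\rho=k$. Then $\mu\ge k^{-O(1)}$. The new checks are the outer checks, and there are $ad/k$ of them per cell. With (3), this proves (a) once $k$ is fixed and large.

We show that the outer checks cancel while the machines run, and that they take over afterwards.

**Iterations up to $T$.** For an atypical word, put $y_j(v)=R_v$. The arrays $y$ of different cells are independent and identically distributed. By Lemma 6(iii), $|\mathbb E\,y_j(v_j)|\le(1+\theta)/2$ for large $k$.

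Define the *ideal message* from an outer check to $v$ in iteration $j$ as the product of $y_j$ over the other variables of the check. The linking graph has no cycles of length 2 or 4, so the other variables in the outer checks of $v$ all lie in distinct cells. In each of these checks, at least $k-1$ of them are copies of $v_j$. Hence, for $j\le T$, the $ad$ ideal messages to $v$ are independent, and their means are at most $((1+\theta)/2)^{k-1}$ in absolute value.

Call a cell *unlucky* if its word is atypical, or if for some core variable and some $j\le T$ the ideal messages sum to more than $d^{3/4}$ in absolute value. By Hoeffding's inequality, this has probability $e^{-\Omega(k)}$. Fix $k$ so large that this probability is below $\mu/4$ and all earlier estimates hold.

Changing the word of one cell changes the number of unlucky cells by at most a constant. By McDiarmid's inequality, the set $U$ of unlucky cells satisfies $|U|\le\mu N/2$, except with probability $e^{-\Omega(N)}$. Assume that it does.

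Let $U_j$ consist of $U$ and the cells in which some core variable $v$ has sent a message other than $y_i(v)$ in some iteration $i\le j$. Then $U_1=U$. Let $j\le T$, and consider a cell outside $U$ that is not exposed to $U_j$. Through iteration $j$, its actual and ideal outer sums differ by at most 46. It is therefore quiet, and by Lemma 6(i) it lies outside $U_{j+1}$. By Lemma 4 and induction,
$$|U_{j+1}|\le|U|+|U_j|/2\le2|U|\le\mu N.$$

Call a cell *clean* in an iteration if its core variables send only $+1$. By Lemma 6(ii), at most $\mu N$ cells are not clean in iteration $T+1$.

**Later iterations.** Let $B$ be the set of cells that are not clean in iteration $j$. In a cell not exposed to $B$, each core variable $v$ receives $+1$ from at least $ad-23$ outer checks. It has at most $3d+O(1)$ other checks. Therefore
$$V_j(v)\ge(a-3)d-O(1)>\kappa(d_v-1)+1,$$
because $a-3\ge1>\kappa(a+3)$. This cell is clean in iteration $j+1$, whatever its previous state. So the number of cells that are not clean halves in each iteration. After $\log_2N+1$ iterations all cells are clean, and they remain so.

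Deleting the core variables leaves a forest with components of bounded size. Each component is an isolated outer check, an own check with its paths, or a bus with its wires, its sensors and their checks. Lemma 2 now proves (b).

For (c), note that without errors every message is $+1$. The messages of a variable in iteration $T+1$ depend only on received values within distance $2T$. If $E$ is small enough, $En$ errors therefore leave at most $\mu N$ cells that are not clean in that iteration, and the preceding argument applies. ∎

*Remark:* Theorem 1 does not give a density evolution threshold. The computation graph is a tree for about $g/4$ iterations, whereas the main variables are corrected much later. What the theorem shows is that no fixed lower bound on the girth forces this decoder to lose rate. The order of the limits in length and in iterations is studied for random ensembles in [20].

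## IV. Guaranteed Correction of $t$ Errors

We say that the decoder *corrects* a pattern if its estimate is the transmitted codeword from some iteration on. This section includes the plain majority rule $\beta=1/2$.

**Theorem 2.** Fix $1/2\le\beta<5/9$, $t\ge1$ and $g$. There is a constant $\Delta$ for which the following problem is PSPACE-complete: given a Tanner graph of girth at least $g$ and maximum degree at most $\Delta$, decide whether the decoder corrects all patterns of at most $t$ errors. On these graphs, the property is not equivalent to the absence of any finite list of subgraphs.

*Proof:* The decoder has at most exponentially many states. Simulating it with a counter decides the problem in polynomial space.

For hardness, realize a circuit as in Section II, with $d$ a large constant. With at most $t$ errors, Lemma 1 and induction show that $|V_j(z)|$ is within $O(t)$ of $d$ or $3d$ for every gate $z$. Also $\kappa d_z\le d/3+O(1)$. Hence all gates are firm, and their values and estimates follow the majority of their bundles.

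In an iteration $j\le\Lambda$, a gate can be 1 only if it is received in error, or if a wire at one of its own checks contains an error. So each of the $\Lambda$ sequences $x_j,x_{j+\Lambda},x_{j+2\Lambda},\dots$ is a run of the circuit from a state with at most $t$ ones. For $j=1$, every such state can be produced by errors on the gates. By Lemma 2, all patterns of at most $t$ errors are corrected if and only if all these runs reach the zero state.

Now take a polynomial-space Turing machine that always halts, together with an input. Encode its configurations by nonzero strings. Let $F(0,0)=0$, and let $F(0,1)$ be the initial configuration. For a configuration $q$, let $F(q,s)$ be its successor, except that rejecting configurations go to 0 and accepting ones are fixed.

We protect this map by replication, following von Neumann [21]. Take $2t+1$ registers, $2t+1$ processing units, and a gate $s$ without inputs, which is 0 after its first step. Trees of copy gates of equal depth bring $s$ and all registers to each unit. Unit $i$ applies $F$ to the bitwise majority of the registers and to $s$, and writes the result in register $i$.

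The circuit is layered cyclically, so the layers of an initial state evolve independently. Consider one layer, containing at most $t$ ones.

- If it lies inside the units, at most $t$ registers become nonzero. They are outvoted in the next pass.
- If it consists of the registers and $s$, or lies in their trees, every unit sees majority 0. Each unit outputs 0 or the initial configuration, so the majority in the next pass is one of these two strings. From then on all units agree.

Each layer thus either dies out or runs the Turing machine from its initial configuration. A single error at $s$ does start the machine. Hence all patterns are corrected exactly when the machine rejects. Since PSPACE is closed under complement, hardness follows.

The reduction uses logarithmic space. A finite list of subgraphs can also be tested in logarithmic space, even if node degrees are prescribed. Such a list would therefore contradict the space hierarchy theorem. ∎

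Theorem 2 is consistent with the finite conditions of [5], which concern decoding within three iterations. When the degrees and the number of iterations are bounded, success depends only on a bounded neighborhood of the errors.

## V. Conclusion

We have shown that a fixed Gallager B rule achieves the capacity of the BSC on suitably designed irregular LDPC codes. This holds with every check counted in the rate and with any fixed girth. Additional message bits can improve the decoding of a given graph, but when the graph may be chosen freely they do not raise the achievable rate. The same gates show that guaranteed error correction by this decoder, on irregular graphs and with unlimited iterations, has no finite description by forbidden subgraphs.

The construction is not practical. Its constants are very large, and each code is designed for one crossover probability. We have not shown that the same code works on every better channel. It also remains open whether Theorem 1 holds for left-regular graphs, for bounded degrees with girth growing in $n$, or for $\beta=1/2$.

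## Appendix

**Proof of Lemma 3.** We use the method of Margulis [22]. Color the edges with $2D$ colors so that adjacent edges have different colors. The matrices
$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence so do the matrices $\gamma_i=A^iBA^{-i}$, $1\le i\le2D$, whose entries are $O(D^2)$. Choose a prime $p\le D^{O(g)}$ that exceeds by at least 2 the absolute value of every entry of every product of fewer than $g$ matrices $\gamma_i^{\pm1}$.

Index the copies of each vertex by $\mathrm{SL}_2(\mathbb F_p)$. For an edge of color $i$ from a left vertex $u$ to a right vertex $c$, join $(u,X)$ to $(c,X\gamma_i)$. A cycle shorter than $g$ would give a nonempty reduced word in the $\gamma_i$ that equals the identity modulo $p$. By the choice of $p$, it would equal the identity over the integers, which is impossible. ∎

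**Proof of Lemma 4.** Put $P=\nu D$ and $x_0=(2P^2\rho)^{-2}$. Take $N_0$ left vertices, with $\rho$ dividing $N_0$, and $D$ classes of $N_0/\rho$ right vertices. For each label and each class, choose the edges by an independent, uniformly random $\rho$-to-one map from the left vertices to the class.

Let $Y$ be a set of $s=xN_0$ left vertices with $x\le x_0$. Reveal its $Ps$ edges one at a time. Each meets an already visited right vertex with conditional probability at most $Ps\rho/(N_0-s)\le2P\rho x$. The probability that at least $4s$ of them do so is at most
$$\binom{Ps}{4s}(2P\rho x)^{4s}\le(2P^2\rho x)^{4s}\le x^{2s}.$$
There are at most $(e/x)^s$ such sets, and $\sum_{s\ge1}(ex_0)^s<1$. Hence some multigraph satisfies
$$|\mathcal N(Y)|\ge(P-4)|Y|\qquad\text{whenever }|Y|\le x_0N_0.\tag{4}$$

Lift it by Lemma 3. The lift also satisfies (4). To see this, let $Y_i$ be the set of original vertices with at least $i$ copies in $Y$. Every vertex of $\mathcal N(Y_i)$ has at least $i$ copies in $\mathcal N(Y)$. Thus
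$$|\mathcal N(Y)|\ge\sum_i|\mathcal N(Y_i)|\ge(P-4)|Y|.$$
Let $N$ be the number of left vertices of the lift, and put $\mu=x_0N_0/(2N)$.

By (4), at most $8|Y|$ edges lead from such a set $Y$ to right vertices with two or more neighbors in $Y$. Suppose that $0<|U|\le\mu N$ and that a set $U'$ of $\lfloor|U|/2\rfloor+1$ vertices is exposed to $U$. Then $Y=U\cup U'$ satisfies $|Y|\le x_0N_0$ and $|Y|<3|U'|$. It has at least $24|U'|>8|Y|$ such edges, a contradiction. ∎

**Proof of Lemma 5.** Take a random matrix with $n$ columns and $m=\lceil(h(\alpha)+\varepsilon/10)n\rceil$ rows, whose entries are independently 1 with probability $p=(\ln n)^2/n$. A vector of weight $w$ is in its kernel with probability
$$\pi_w=\Big(\frac{1+(1-2p)^w}{2}\Big)^m.$$
For large $n$,
$$\pi_w\le\begin{cases}e^{-pwm/2},&w\le1/p,\\ e^{-m/2},&w>1/p,\\ 2^{1-m},&w>n/\ln n.\end{cases}$$
By the first two bounds, a nonzero codeword of weight at most $n/\ln n$ exists with probability $n^{-\omega(1)}$.

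The channel error has weight at most $\alpha n+n^{2/3}$, except with probability $n^{-\omega(1)}$. There are $2^{h(\alpha)n+o(n)}$ vectors of at most this weight. By the third bound, searching among them for the given syndrome fails with average probability $n^{-\omega(1)}$.

The expected number of cycles shorter than $g$ is $(\ln n)^{O(1)}$. Choose a matrix for which this number and the failure probability are both at most three times their means. Delete one column from each short cycle. The failure probability of optimal syndrome decoding does not increase, because the noise on the deleted columns can be simulated. We obtain a matrix of girth at least $g$, with $\nu=n-o(n)$ columns and failure probability $\nu^{-\omega(1)}$.

Link $N$ copies of it by Lemma 4, marking all variables and taking $D=47$ and $\rho=1$. Fix $n$ so large that the failure probability is below $\mu/2$ and $m+47\le(h(\alpha)+\varepsilon/4)\nu$. The length is $k=\nu N$.

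Decode each copy by table lookup. Except with probability $e^{-\Omega(N)}$, at most $\mu N$ copies are wrong. Then repeatedly invert, in parallel, each estimated bit for which most of its 47 new checks disagree with the syndrome. In a copy not exposed to the wrong copies, each bit has at least 24 such checks that contain no other wrong bit, so the copy becomes correct. The number of wrong copies halves in each round, which gives a circuit of polynomial size.

Finally, discard dependent rows. Their syndrome bits can be computed from the remaining ones. ∎

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman, "Improved low-density parity-check codes using irregular graphs," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

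[4] G. Lechner, T. Pedersen, and G. Kramer, "Analysis and design of binary message-passing decoders," arXiv:1004.4020.

[5] L. Sassatelli, S. K. Chilappagari, B. Vasić, and D. Declercq, "Two-bit message passing decoders for LDPC codes over the binary symmetric channel," arXiv:0901.2090.

[6] S. K. Planjery, D. Declercq, L. Danjean, and B. Vasić, "Finite alphabet iterative decoders, Part I: Decoding beyond belief propagation on BSC," arXiv:1207.4800.

[7] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

[9] A. Barg and G. Zémor, "Error exponents of expander codes," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[10] Y.-Y. Jian, H. D. Pfister, and K. R. Narayanan, "Approaching capacity at high rates with iterative hard-decision decoding," arXiv:1202.6095.

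[11] L. D. Rudolph and W. E. Robbins, "One-step weighted-majority decoding," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[12] C. R. P. Hartmann and L. D. Rudolph, "An optimum symbol-by-symbol decoding rule for linear codes," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[13] C. Di, D. Proietti, I. E. Telatar, T. Richardson, and R. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] A. McGregor and O. Milenkovic, "On the hardness of approximating stopping and trapping sets in LDPC codes," arXiv:0704.2258.

[15] C. Moore, "Majority-vote cellular automata, Ising dynamics, and P-completeness," *J. Stat. Phys.*, vol. 88, 1997.

[16] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks," *Theoret. Comput. Sci.*, vol. 609, 2016.

[17] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

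[18] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[19] D. Burshtein and G. Miller, "Expander graph arguments for message-passing algorithms," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[20] S. B. Korada and R. Urbanke, "Exchange of limits: Why iterative decoding works," arXiv:0802.1327.

[21] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton Univ. Press, 1956.

[22] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, vol. 2, 1982.
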